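# The restricted isometry threshold of nonconvex iteratively reweighted least squares for low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much restricted isometry the iteratively reweighted least squares algorithm with Schatten-$p$ weights (IRLS-M) needs to recover a low rank matrix. For $p<1$, the stability theorem of Cai and Li (2017) assumes that the algorithm reaches a global minimizer of a nonconvex function. We need no such assumption. Let $n$ be the smaller dimension of the matrix. If $\delta_{2r}\le c_p(r/n)^{(1-p)/(3-2p)}$, then IRLS-M with an explicit smoothing rule converges linearly from every feasible starting point, up to an error controlled by the noise and the rank-$r$ approximation error. The exponent is optimal for every $0<p<1$. Once the bound is relaxed by a factor of order $(\log\log(n/r))^3$, a single noiseless instance defeats every sequence of smoothing parameters. Finally, we show that a second smoothing scale in the weights gives global linear convergence and stability for all $0<p\le1$ under $\delta_{2r}<1/\sqrt2$.

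## 1. Introduction

### 1.1. Low rank matrix recovery

Let $M\in\mathbb R^{n_1\times n_2}$, with $n=n_1\le n_2$, be an unknown matrix of approximately low rank. We are given a linear map $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$, data $b$ and a noise level $\eta\ge 0$ such that $M$ belongs to
$$\mathcal C=\{X:\|\mathcal A(X)-b\|_2\le\eta\}.$$
A standard estimate of $M$ is a minimizer over $\mathcal C$ of the Schatten-$p$ function $\sum_i\sigma_i^p(X)$, $0<p\le1$. Its analysis usually rests on the matrix restricted isometry property (M-RIP) of [24].

**Definition 1.1.** The constant $\delta_s$ of $\mathcal A$ is the least $\delta$ such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}X\le s$.

For $p=1$, the condition $\delta_{2r}<1/\sqrt2$ guarantees stable recovery, and this constant is optimal [5]. For $p<1$ there are similar guarantees for global minimizers [25], but they do not say how to find one.

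### 1.2. Related work on iteratively reweighted least squares

Following algorithms for sparse vectors [8, 10], Fornasier, Rauhut and Ward [11] and Mohan and Fazel [20] introduced IRLS-M; see also [17]. Cai and Li [6] studied the noisy version
$$X^{k+1}=\arg\min_{X\in\mathcal C}\|(W^k)^{1/2}X\|_F^2,\qquad W^k=\big(X^k(X^k)^T+\epsilon_k^2I\big)^{p/2-1},\tag{1}$$
with $\epsilon_k=\min\{\epsilon_{k-1},\gamma\sigma_{r+1}(X^k)\}$. They bounded the error of limit points, without a rate. When $\lim\epsilon_k>0$, their result for $p=1$ requires $\delta_{2r}<\sqrt2-1$ and involves an approximation rank smaller than $r$. Their result for $p<1$ [6, Theorem 3.3] assumes that the limit point globally minimizes the smoothed objective.

The case $p=1$ is now much better understood. For vectors, Aravkin, Burke and He [2] proposed smoothing by the $\ell_1$ tail, and Kümmerle, Mayrink Verdun and Stöger [15] proved a global linear rate. Kümmerle, Masak and Stöger [14] recently proved global linear rates for matrices, with exact measurements and under a null space property.

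For $p<1$, the convergence rates in [10, 16, 22] are local; see the discussion in [18]. Krämer [13] studied the log-determinant objective and showed that decreasing $\epsilon_k$ too quickly can be harmful. Global results exist for projected gradient methods with some other nonconvex penalties [9, 21]. They do not cover (1).

### 1.3. Contribution

Put
$$N=\frac nr,\qquad \alpha=\frac{1-p}{3-2p}.$$
We prove three results.

1. If $\delta_{2r}\le c_pN^{-\alpha}$, then (1) with a simple halving rule for $\epsilon_k$ is globally linearly convergent and stable (Theorem 3.1). Nothing is assumed about its limit points.
2. For $p<1$, the condition $\delta_{2r}\le C_p(\log\log N)^3N^{-\alpha}$ is insufficient, however the $\epsilon_k$ are chosen (Theorem 3.2). Hence the M-RIP threshold of (1) is $N^{-\alpha+o(1)}$.
3. With a second smoothing scale, $\delta_{2r}<1/\sqrt2$ suffices for every $0<p\le 1$ (Theorem 3.3). For $1-p\le c/\log n$, the same holds for the weights (1) and a smoothing rule of the form used in [6].

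### 1.4. Organization

Section 2 fixes notation, describes the algorithm and proves two preparatory lemmas. Section 3 states the three theorems and then proves them. Section 4 concludes.

## 2. The IRLS-M algorithm for noisy measurements

### 2.1. Notation

Throughout, $2r\le n$ and $0<p\le1$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms. The truncated singular value decomposition $X_{[r]}$ is a best rank-$r$ approximation of $X$ in every unitarily invariant norm. Set
$$\|X\|_{(r)}=\sum_{i\le r}\sigma_i(X),\qquad T(X)=\sum_{i>r}\sigma_i(X),\qquad \nu=4\sqrt r\,\eta,\qquad E=T(M)+\nu .$$
Thus $E$ combines the approximation error and the noise. We use Weyl's inequalities and the following known facts.

**(F1)** (Mirsky; see [4].) For every $j$, $\sum_{i\le j}|\sigma_i(X)-\sigma_i(Y)|\le\sum_{i\le j}\sigma_i(X-Y)$.

**(F2)** ([3, 12, 25].) If $f:[0,\infty)\to[0,\infty)$ is concave and $f(0)=0$, then $\sum_i|f(\sigma_i(X))-f(\sigma_i(Y))|\le\sum_if(\sigma_i(X-Y))$.

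**(F3)** ([19].) If $f$ is even, convex and differentiable, then $\sum_if(\sigma_i(X))$ is convex. Its gradient at $X=U\operatorname{diag}(\sigma_i)V^T$ is $U\operatorname{diag}(f'(\sigma_i))V^T$.

**(F4)** (Klein's inequality.) If $f$ is concave and $C^1$ on $[0,\infty)$, and $S,S'\succeq0$, then $\operatorname{Tr}f(S')\le\operatorname{Tr}f(S)+\operatorname{Tr}(f'(S)(S'-S))$.

### 2.2. The algorithm

For $\epsilon>0$ and a fixed $\kappa\ge1$, define
$$W_\epsilon(X)=(XX^T+\epsilon^2I)^{-1/2}(XX^T+\kappa^2\epsilon^2I)^{(p-1)/2}.$$
The choice $\kappa=1$ gives exactly the weights (1).

> **Algorithm 1 (IRLS-M).** Choose $X^1\in\mathcal C$. The *standard start*, used in [6], is the element of least Frobenius norm. For $k=1,2,\dots$, choose $\epsilon_k$ and set
> $$X^{k+1}=\arg\min_{X\in\mathcal C}\|W_{\epsilon_k}(X^k)^{1/2}X\|_F^2 .$$
> If $\epsilon_k=0$, stop and put $X^j=X^k$ and $\epsilon_j=0$ for all $j>k$.

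The associated objective $F_\epsilon$ is given by
$$g(s)=\frac{s\,(1+s^2/\kappa^2)^{(p-1)/2}}{\sqrt{1+s^2}},\qquad\varphi(s)=\int_0^sg,\qquad F_\epsilon(X)=\epsilon\sum_i\varphi\Big(\frac{\sigma_i(X)}\epsilon\Big).$$
For $X=U\operatorname{diag}(\sigma_i)V^T$, put $G_\epsilon(X)=U\operatorname{diag}(g(\sigma_i/\epsilon))V^T$. Since $0\le g\le1$ on $[0,\infty)$, we have $\|G_\epsilon(X)\|\le1$. When $\kappa=1$, $\varphi(s)=((1+s^2)^{p/2}-1)/p$.

For $\kappa=1$ we propose the following **halving rule**. Let
$$\ell=N^{1/(3-2p)},\qquad e(X,\epsilon)=\frac1r\sum_{i>r}\varphi\Big(\frac{\sigma_i(X)}\epsilon\Big).$$
Take any positive $\epsilon_1\ge\|X^1\|_F$, and set
$$\epsilon_{k+1}=\begin{cases}\epsilon_k/2&\text{if }e(X^{k+1},\epsilon_k)\le\ell,\\ \epsilon_k&\text{otherwise.}\end{cases}\tag{2}$$

The first lemma compares an IRLS step with a step towards $M$, as in [14, 15].

**Lemma 2.1.** *Let $\epsilon=\epsilon_k>0$, $H=X^k-M$ and $\Delta=\langle G_\epsilon(X^k),H\rangle$. Then $F_\epsilon(X^{k+1})\le F_\epsilon(X^k)$. If $\Delta>0$, then*
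$$F_\epsilon(X^k)-F_\epsilon(X^{k+1})\ge\tfrac12\min\{\Delta,\ \epsilon\Delta^2/\|H\|_F^2\}.$$

*Proof.* Write $X=X^k$. The function $f(s)=\epsilon\varphi(\sqrt s/\epsilon)$ is concave. The matrix $\hat W=2f'(XX^T)=(\kappa\epsilon)^{1-p}W_\epsilon(X)$ satisfies $\hat W\preceq I/\epsilon$ and $\hat WX=G_\epsilon(X)$. By (F4),
$$F_\epsilon(Y)\le F_\epsilon(X)+\tfrac12\operatorname{Tr}\big(\hat W(YY^T-XX^T)\big).$$
The right side is minimized over $\mathcal C$ by $X^{k+1}$. At the feasible point $Y=X-sH$, $0\le s\le1$, it is at most $F_\epsilon(X)-s\Delta+s^2\|H\|_F^2/(2\epsilon)$. Take $s=0$ for the first claim and $s=\min\{1,\epsilon\Delta/\|H\|_F^2\}$ for the second. ∎

The next lemma is essentially known; see [23] for vectors. Its proof combines the polytope decomposition of [5] with an estimate from [1].

**Lemma 2.2.** *Let $\delta_{2r}\le\delta<1/\sqrt2$ and $\rho=\delta/\sqrt{1-\delta^2}<1$. For $X,Z\in\mathcal C$, put $H=X-Z$ and $u=(\rho T(H)+\nu)/r$. Then*
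$$\|H\|_{(r)}\le ru,\qquad\|H\|_F^2\le ru^2+uT(H),\qquad T(H)\le ru+T(X)+T(Z).$$

*Proof.* Write $H=U\operatorname{diag}(\sigma)V^T$ and $Av=\mathcal A(U\operatorname{diag}(v)V^T)$. Let $a=T(H)/r$, and let $j\le r$ be the number of indices $i>r$ with $\sigma_i>a$. Split $\sigma=x+w$, where $x$ carries the first $r+j$ entries. We may assume $x\ne0$.

The entries of $w$ lie in $[0,a]$ and sum to at most $(r-j)a$. Hence $w$ is a convex combination of $(r-j)$-sparse vectors $w'$ that have entries in $\{0,a\}$ and vanish on the first $r+j$ coordinates.

Write $\|Ax\|_2^2=(1+s)\|x\|_2^2$, where $|s|\le\delta$. The compression of $A^TA-I$ to the span of $x$ and $w'$ has norm at most $\delta$. Therefore
$$|\langle Ax,Aw'\rangle|\le\sqrt{\delta^2-s^2}\,\|x\|_2\|w'\|_2\le\rho(1+s)\|x\|_2\sqrt r\,a,$$
because $\delta^2-s^2\le\rho^2(1+s)^2$ is equivalent to $(s+\delta^2)^2\ge0$. Now $\|Ax\|_2^2=\langle Ax,A\sigma\rangle-\langle Ax,Aw\rangle$ and $\|A\sigma\|_2\le2\eta$ give
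$$\|H_{[r]}\|_F\le\|x\|_2\le\rho\sqrt r\,a+2\eta/\sqrt{1-\delta}\le\sqrt r\,u.$$
This gives the first claim and $\sigma_{r+1}(H)\le u$, and hence the second claim. The third follows from $\sum_{r<i\le2r}\sigma_i(H)\le ru$ and $\sum_{i>2r}\sigma_i(H)\le T(X)+T(Z)$. ∎

## 3. Convergence and stability of IRLS-M

### 3.1. Main theorems

We begin with the original weights.

**Theorem 3.1.** *Let $0<p\le1$ and $\kappa=1$, and suppose that*
$$\delta_{2r}\le10^{-5}p^2\,(r/n)^{\frac{1-p}{3-2p}}.$$
*Run Algorithm 1 with rule (2) from any $X^1\in\mathcal C$. Then, for every $M\in\mathcal C$ and every $k\ge1$,*
$$\|X^k_{[r]}-M\|_*\le47E+n\epsilon_12^{-k/k_0},\qquad\|X^k-M\|_*\le C_pN^\alpha\big(E+n\epsilon_12^{-k/k_0}\big),$$
*where $k_0\le C_pN^{1-\alpha}$ and $C_p$ depends only on $p$. In particular, $X^k\to M$ linearly if $\eta=0$ and $\operatorname{rank}M\le r$.*

**Remark 1.** Gaussian maps satisfy the hypothesis with high probability once $m\ge C_p\,rn_2N^{2\alpha}$ [7]. Since $2\alpha<2/3$, this is a vanishing fraction of $n_1n_2$ as $N\to\infty$.

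The next theorem shows that the exponent cannot be lowered.

**Theorem 3.2.** *Let $0<p<1$, $\kappa=1$ and $N\ge16$, and suppose that*
$$10^7p^{-3}(\log\log N)^3\,(r/n)^{\frac{1-p}{3-2p}}\le\delta<1.$$
*There are a map $\mathcal A$ with $\delta_{2r}\le\delta$ and a matrix $M$ of rank $r$ with the following property. For $b=\mathcal A(M)$, $\eta=0$, the standard start and every sequence $\epsilon_k>0$,*
$$\min\{\|X^k-M\|_*,\ \|X^k_{[r]}-M\|_*\}\ge0.99\,\|M\|_*\qquad\text{for all }k.$$

**Remark 2.** The sequence $\epsilon_k$ need not be monotone, and it may depend on $\mathcal A$ and $M$. The iterates in the example have rank greater than $r$. So the rules of [2, 6] produce positive $\epsilon_k$ and are covered.

A second smoothing scale removes the dependence on the dimension.

**Theorem 3.3.** *Let $0<p\le1$ and $\delta_{2r}\le\delta<1/\sqrt2$. Put $d=1-\delta/\sqrt{1-\delta^2}$ and $C_0=900/d^2$. Let $\Lambda\ge C_0n$, and let $R$ be a function with*
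$$T(X)/\Lambda\le R(X)\le T(X)/(C_0n)\qquad\text{for all }X.$$
*Run Algorithm 1 from any $X^1\in\mathcal C$ with $\epsilon_k=\min_{j\le k}R(X^j)$. Suppose that*
$$(1-p)\log\Big(1+\frac{C_0\Lambda}{\kappa r}\Big)\le\frac d8.\tag{3}$$
*Then, for every $M\in\mathcal C$ and every $k\ge1$,*
$$\|X^k-M\|_*+\sqrt r\,\|X^k-M\|_F\le C\,\frac\Lambda n\Big(E+T(X^1)\,2^{-ckr/\Lambda}\Big).$$
*Moreover, the upper limit of the left side as $k\to\infty$ is at most $CE$. The constants $C,c>0$ depend only on $\delta$.*

**Remark 3.** Take $R(X)=T(X)/(C_0n)$, a tail rule of the kind used in [2, 14, 15], and $\Lambda=C_0n$. Then (3) holds for every $p$ once $\kappa\ge8C_0^2N/d$, and each digit of accuracy costs $O(n/r)$ iterations. With these weights, singular values well below $\kappa\epsilon$ are treated almost as for $p=1$, and those well above it receive Schatten-$p$ weights.

**Remark 4.** The rule of [6] corresponds to $R(X)=\gamma\sigma_{r+1}(X)$. With $\gamma=1/(C_0n)$ and $\epsilon_0=\infty$, it is covered with $\Lambda=C_0n^2$. For $\kappa=1$, condition (3) then holds when $1-p\le c/\log n$. In particular, at $p=1$ the bound $\sqrt2-1$ of [6, Theorem 3.4] becomes $1/\sqrt2$, and the approximation rank is $r$ itself.

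### 3.2. Proofs

Auxiliary symbols are local to each of the three proofs.

#### 3.2.1. Proof of Theorem 3.1

We keep the iterates in a region that contains no stationary point far from $M$. This is the general strategy of graduated nonconvexity, analyzed for a different algorithm in [21]. Here the region is defined by the tail energy $e$.

Put $\theta=p^2/12000$. Since $N^\alpha=\ell^{1-p}$ and $N=\ell^{3-2p}$, the constant $\rho$ of Lemma 2.2 satisfies
$$\rho\le\theta\ell^{p-1}\le\tfrac14,\qquad\rho\sqrt N\le\theta\sqrt\ell .\tag{4}$$
The formulas for $\varphi$ and $g$ with $\kappa=1$ give, for $s,s'\ge0$,
$$\tfrac14\min\{s^2,s^p\}\le\varphi(s)\le\tfrac12s^2,\qquad\varphi(2s)\le4\varphi(s),$$
$$sg(s)\ge p\varphi(s),\qquad|\varphi(s)-\varphi(s')|\le|s-s'|^p/p.\tag{5}$$

A *stage* is a maximal interval of indices on which $\epsilon_k$ is constant. By (2) and (5), the first index $j$ of a stage satisfies $e(X^j,\epsilon_j)\le4\ell$. Every other index $k$ of the stage satisfies $e(X^k,\epsilon_k)>\ell$.

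The iteration is invariant under a common rescaling of $X,M,b,\eta$ and $\epsilon$. While studying one stage we therefore take $\epsilon=1$, and we put $z=E/r$ and $y=\ell+z$.

**Lemma 3.4.** *Let $X\in\mathcal C$, $H=X-M$, $e=e(X,1)$ and $u=(\rho T(H)+\nu)/r$. Then*
$$T(H)/r\le2u+2T(M)/r+2\sqrt{Ne}+4u^{1-p}e,\tag{6}$$
$$u\le4z+8\theta\sqrt{\ell e}+\ell\,(16\theta e/\ell)^{1/p},\tag{7}$$
$$\|X_{[r]}-M\|_*\le r(4u+5z).\tag{8}$$

*Proof.* Write $X=M_{[r]}+Y+(H-H_{[r]})$, where $Y=M-M_{[r]}+H_{[r]}$. Since $\|H-H_{[r]}\|\le u$, Weyl's inequality gives $\sigma_{r+i}(X)\le\sigma_i(Y)+u$. Thus
$$\sum_{i>r}(\sigma_i(X)-u)_+\le\|Y\|_*\le T(M)+ru.$$
Use Cauchy–Schwarz for the singular values that are at most $1$, and $\min\{s,u\}\le u^{1-p}s^p$ for the others. By (5),
$$\sum_{i>r}\min\{\sigma_i(X),u\}\le\sqrt{4nre}+4ru^{1-p}e.$$
The sum of the two left sides is $T(X)$. Hence (6) follows from the last inequality of Lemma 2.2.

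Insert (6) in the definition of $u$. As $\rho\le1/4$, we get
$$u\le2z+4\rho\sqrt{Ne}+8\rho eu^{1-p}.$$
If the last term is at least $u/2$, then $u\le(16\rho e)^{1/p}$. Otherwise $u\le4z+8\rho\sqrt{Ne}$. With (4), this proves (7).

Finally, $X_{[r]}-M_{[r]}$ has rank at most $2r$, and $X_{[r]}$ is a best approximation of $X$ in the norm $\|\cdot\|_{(r)}$. So
$$\|X_{[r]}-M_{[r]}\|_*\le2\|X_{[r]}-M_{[r]}\|_{(r)}\le4\|X-M_{[r]}\|_{(r)}\le4ru+4T(M),$$
which gives (8). ∎

Write $e_k$ and $u_k$ for the values of $e$ and $u$ at $X^k$.

**Lemma 3.5.** *Every index $k$ of the stage satisfies*
$$e_k\le\frac{40}p\,\ell^{1-p}y^p,\qquad u_k\le4z+\frac{py}{16},\qquad T(X^k-M)\le C_p\,r\ell^{1-p}y.$$

*Proof.* Let $j$ be the first index of the stage. Lemma 2.1 gives $F_1(X^k)\le F_1(X^j)$. By (5), Jensen's inequality and (F1),
$$e_k\le e_j+\frac1{pr}\sum_{i\le r}|\sigma_i(X^j)-\sigma_i(X^k)|^p\le e_j+\frac{u_j^p+u_k^p}p .$$
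Raise (7) to the power $p$, and use $s^p\le1+s$ on its middle term. Since $\ell\ge1$,
$$u^p\le4z^p+1+4\theta(\ell+e)+16\theta e\le4z^p+2\ell+pe/2 .$$
Apply this at $j$ and at $k$. As $e_j\le4\ell$, we obtain $e_k\le20(\ell+z^p)/p$, which implies the first claim.

Substituting the first claim in (7) gives
$$u_k\le4z+\big(8\theta\sqrt{40/p}+(640\theta/p)^{1/p}\big)y\le4z+700\,\theta y/p\le4z+py/16 .$$
The third claim follows from (6), since $\sqrt{Ne_k}$ and $u_k^{1-p}e_k$ are both at most $C_p\ell^{1-p}y$. ∎

*Proof of Theorem 3.1.* By (8) and Lemma 3.5, throughout the stage,
$$\|X^k_{[r]}-M\|_*\le r(22z+p\ell/4),\qquad\|X^k-M\|_*\le C_p\,r\ell^{1-p}(\ell+z).\tag{9}$$

Suppose that $z\le p\ell/100$, and let $k$ be an index of the stage other than its first index $j$. Put $G=G_1(X^k)$. By (5), (9) and $e_k>\ell$,
$$\langle G,X^k-M\rangle=\langle G,X^k-X^k_{[r]}\rangle+\langle G,X^k_{[r]}-M\rangle\ge pre_k-\frac{pr\ell}2\ge\frac{pr\ell}2 .$$
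Lemmas 2.2 and 3.5 give $\|X^k-M\|_F^2\le C_pr\ell^{3-p}$. By Lemma 2.1, step $k$ therefore decreases $F_1$ by at least $c_pr\ell^{p-1}$.

On the other hand, $\varphi$ is $1$-Lipschitz. So every $k$ in the stage satisfies
$$F_1(X^j)-F_1(X^k)\le re_j+\|X^j-X^k\|_{(r)}\le r(4\ell+u_j+u_k)\le C_pr\ell .$$
Hence the stage has at most $k_0=C_p\ell^{2-p}=C_pN^{1-\alpha}$ indices.

In the original units, this bound applies to every stage with $\epsilon\ge100E/(pr\ell)$. Consequently
$$\epsilon_k\le\max\big\{2^{1-k/k_0}\epsilon_1,\ 100E/(pr\ell)\big\}.$$
In the same units, the two bounds in (9) are $22E+pr\ell\epsilon_k/4$ and $C_pN^\alpha(r\ell\epsilon_k+E)$. Since $r\ell\le n$, the theorem follows. ∎

#### 3.2.2. Proof of Theorem 3.2

The feasible set will be the affine span of $M$ and matrices $B_0,\dots,B_L$. A step with large $\epsilon$ contracts the coefficient of $M$, up to a small additive term. A step with small $\epsilon$ can raise it only slightly, because this requires a rotation of the column space. Meanwhile, successive steps with small $\epsilon$ make $B_2,B_3,\dots,B_L$ cheap in turn. At the end $B_0$ is so cheap that the coefficient of $M$ stops growing.

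**Parameters.** Let $q=2-p$ and $K=\lceil10/\delta\rceil$. Define
$$\zeta_0=1,\qquad\zeta_1=N^{-1/2},\qquad\zeta_{l+1}=\min\{1,2\zeta_l^{q/2}\}\quad(l\ge1),$$
and let $L$ be the first positive index with $\zeta_L=1$. For $l\ge1$ we have $\zeta_{l+1}\ge\min\{1,2\zeta_l\}$, so $2^L\le4\sqrt N$. We also have $\zeta_{l+1}\ge\zeta_l^{q/2}$, and $\zeta_{L-2}<1/2$ if $L\ge3$. These give
$$L\le3+(2/p)\log\log N\le(5/p)\log\log N.$$
As $K\le11/\delta$, the hypothesis yields
$$7200L^3K\le N^\alpha .\tag{10}$$

Let $D$ be the power of two in $(N/4,N/2]$, and put
$$a=K\sqrt L/D,\qquad\xi=Da^2=K^2L/D,\qquad\beta=25L\xi .$$
By (10), $\beta\le100K^2L^2/N\le N^{2\alpha-1}$. Thus $\beta^{1-p}\le N^{-\alpha}\le1/(7200L^3K)$, which says that
$$288L^2K\beta^q\le\xi .\tag{11}$$
We also obtain
$$\beta\le1/7200,\qquad\beta^2\le\xi,\qquad K\zeta_1^2\le\xi,\qquad a\le\min\{\zeta_1,\beta\}.\tag{12}$$

**The instance.** By (10), $N\ge7200^3$, so $2^L$ divides $D$. Hence there are real symmetric $D\times D$ matrices $\Gamma_1,\dots,\Gamma_L$ that anticommute and satisfy $\Gamma_l^2=I$. A standard choice is
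$$\Gamma_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{D/2^l}.$$
For $x\in\mathbb R$ and $t=(t_0,\dots,t_L)$, let $X(x,t)$ be block diagonal with the three blocks
$$\begin{pmatrix}x\\ \beta\sum_{l=0}^Lt_l\end{pmatrix},\qquad\big[\zeta_0t_0I_K\ \ \cdots\ \ \zeta_Lt_LI_K\big],\qquad a\sum_{l=1}^Lt_l\Gamma_l .$$
Let $M=X(1,0)$. Let $B_l$ be the matrix $X(0,t)$ with $t_l=1$ and all other $t_i=0$. Let $Y_0$ have $I_K/K$ in the position of $\zeta_0t_0I_K$ and zeros elsewhere. For $l\ge1$, let $Y_l$ have $\Gamma_l/(aD)$ as its third block and zeros elsewhere.

By (10), these matrices have at most $N$ rows and at most $N$ columns. Replace each by its Kronecker product with $I_r$, padded with zeros to size $n_1\times n_2$. Then $M$ has rank $r$. Moreover $\langle Y_l,M\rangle=0$, $\langle Y_l,B_l\rangle=r$, and $\langle Y_l,B_i\rangle=0$ for $i\ne l$. Therefore
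$$Q(X)=\frac1r\sum_{l=0}^L\langle Y_l,X\rangle(B_l-M)$$
is a projection onto the span of the $B_l-M$. Set $\mathcal A=I-Q$, identifying its range isometrically with $\mathbb R^m$. Then
$$\mathcal C=\Big\{X(x,t):x+\sum_lt_l=1\Big\}.$$

**Lemma 3.6.** *This map satisfies $\delta_{2r}\le10/K\le\delta$.*

*Proof.* By anticommutation, $\|\sum_l\pm Y_l\|=1/K$ for all choices of signs. Thus $\sum_l|\langle Y_l,X\rangle|\le\|X\|_*/K$. Also $\|B_l-M\|\le\sqrt2$ and $\|B_l-M\|_F^2\le r(K+3)$.

If $\operatorname{rank}X\le2r$ and $\|X\|_F=1$, then $\|X\|_*^2\le2r$. Hence
$$|\langle X,Q(X)\rangle|\le2\sqrt2/K,\qquad\|Q(X)\|_F^2\le2(K+3)/K^2\le4/K .$$
Expanding $\|X-Q(X)\|_F^2$ proves the claim. ∎

**One step of the algorithm.** Let the current iterate be $X=X(x,t)\in\mathcal C$, with $0\le x\le\beta$ and all $t_l\ge0$. Apart from the Kronecker factor and the padding, $XX^T=\operatorname{diag}(vv^T,\,y^2I_K,\,f^2I_D)$, where
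$$v=\big(x,\beta(1-x)\big)^T,\qquad y^2=\sum_{l=0}^L\zeta_l^2t_l^2,\qquad f^2=a^2\sum_{l=1}^Lt_l^2 .$$
By (12), $f\le\min\{y,\beta\}$, and $\mu=\beta^2/\|v\|_2^2$ lies in $[1/2,2]$.

Let $\omega,\omega_y,\omega_f$ be the values of $(1+s^2/\epsilon^2)^{-q/2}$ at $s=\|v\|_2,\,y,\,f$. The blocks of $\epsilon^qW_\epsilon(X)$ are
$$\omega I_2+(1-\omega)\big(I_2-vv^T/\|v\|_2^2\big),\qquad\omega_yI_K,\qquad\omega_fI_D .$$
So the next iterate $X(x',t')$ minimizes
$$\omega\big(x'^2+\beta^2(1-x')^2\big)+(1-\omega)\mu(x'-x)^2+\sum_{l=0}^LP_lt_l'^2$$
subject to $x'+\sum_lt'_l=1$. Here $P_0=K\omega_y$, and $P_l=\xi\omega_f+K\zeta_l^2\omega_y$ for $l\ge1$. With $P=(\sum_l1/P_l)^{-1}$, the solution is
$$t'_l=(1-x')\frac P{P_l},\qquad x'=\frac{P+\omega\beta^2+(1-\omega)\mu x}{P+\omega\beta^2+\omega+(1-\omega)\mu}\in(0,1).\tag{13}$$
The standard start is given by the same formulas with $\omega=\omega_y=\omega_f=1$.

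Put $\lambda=(1-\omega)\mu/(\omega+(1-\omega)\mu)$. Then $(1-\lambda)/\omega\le2$, and $P\le P_1\le2\xi$ by (12). Therefore
$$x'\le\lambda x+(1-\lambda)(P/\omega+\beta^2)\le\lambda x+5\xi\le\tfrac12 .\tag{14}$$

Call an index $l\in\{1,\dots,L\}$ *open* if $K\zeta_l^2\omega_y\le\xi\omega_f$. The index $1$ is always open, by (12) and $f\le y$. If $l$ is open, then $P_l\le2P_i$, and so $t'_i\le2t'_l$, for all $i\ge1$. Let $y'$ be the value of $y$ at the next iterate. Then $1/2\le t'_0+2Lt'_l\le3Ly'/\zeta_l$. Thus
$$l\text{ open}\quad\Longrightarrow\quad y'\ge\zeta_l/(6L).\tag{15}$$

**Lemma 3.7.** *Every iterate has positive coefficients $x,t_0,\dots,t_L$ and satisfies, for some $l\in\{1,\dots,L\}$,*
$$x\le5\xi(4L+l)\qquad\text{and}\qquad y\ge\zeta_l/(6L).\tag{16}$$
*In particular, $x\le\beta$.*

*Proof.* We use induction, with positivity supplied by (13). The standard start has $\lambda=0$, so (14) and (15) give (16) with index $1$. Now suppose that the current iterate satisfies (16) with index $l$.

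*Case 1: $\epsilon>\beta$.* Since $\|v\|_2^2\le2\beta^2$, we have $\omega\ge1/3$ and hence $\lambda\le4/5$. By (14), $x'\le20L\xi+5\xi$. By (15), the next iterate satisfies (16) with index $1$.

*Case 2: $\epsilon\le\beta$.* By (11) and $f\le\beta$,
$$\frac{\omega_f}{\omega_y}=\Big(\frac{y^2+\epsilon^2}{f^2+\epsilon^2}\Big)^{q/2}\ge\frac12\Big(\frac y\beta\Big)^q\ge\frac{\zeta_l^q}{72L^2\beta^q}\ge\frac{4K\zeta_l^q}\xi .$$
So the index $\min\{l+1,L\}$ is open. If $l<L$, then (14) and (15) give (16) with index $l+1$.

If $l=L$, then $y\ge1/(6L)$, and
$$\frac P\omega\le\frac{K\omega_y}\omega=K\Big(\frac{\|v\|_2^2+\epsilon^2}{y^2+\epsilon^2}\Big)^{q/2}\le108L^2K\beta^q\le\xi .$$
The first inequality in (14) now gives $x'\le\max\{x,2\xi\}$. Together with (15), this shows that (16) persists with index $L$. ∎

*Proof of Theorem 3.2.* Let $\Pi$ be the orthogonal projection onto the column space of $M$. By Lemma 3.7, $\Pi X^k=xM$ with $0<x\le\beta<0.01$. The matrix $X^k_{[r]}$ is $X^k$ multiplied on the right by an orthogonal projection, so also $\|\Pi X^k_{[r]}\|_*\le\beta\|M\|_*$. For $Z=X^k$ or $Z=X^k_{[r]}$, we conclude that
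$$\|Z-M\|_*\ge\|\Pi Z-M\|_*\ge(1-\beta)\|M\|_* .$$
Lemma 3.6 completes the proof. ∎

#### 3.2.3. Proof of Theorem 3.3

Put $C_1=26/d$, and note that $\rho=1-d$. For $\epsilon>0$ define
$$\psi(s)=\int_0^s\Big(1+\frac{w^2}{\kappa^2\epsilon^2}\Big)^{(p-1)/2}dw,\qquad\tau=\frac{C_0\Lambda\epsilon}r,\qquad\mu=\psi'(\tau).$$
Condition (3) gives $\mu\ge1-d/8$.

Let $\chi$ be any concave $C^1$ function on $[0,\infty)$ with $\chi(0)=0$ and $0\le\chi'\le1$. Put
$$F^\chi(X)=\sum_i\int_0^{\sigma_i(X)}\frac{s\,\chi'(s)}{\sqrt{s^2+\epsilon^2}}\,ds,$$
so that $F^\psi=F_\epsilon$. Since $\int_0^\infty(1-s/\sqrt{s^2+\epsilon^2})\,ds=\epsilon$, we have $0\le\sum_i\chi(\sigma_i(X))-F^\chi(X)\le n\epsilon$. For $H=X-Z$, apply (F2) to the pair $Z,-H$. This gives
$$F^\chi(X)-F^\chi(Z)\ge\sum_{i>r}\chi(\sigma_i(H))-\sum_{i\le r}\chi(\sigma_i(H))-2T(Z)-n\epsilon .\tag{17}$$

**Lemma 3.8.** *For every $k$, $\|X^k-M\|_*\le C_1(\Lambda\epsilon_k+E)$.*

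*Proof.* Let $\epsilon=\epsilon_k$, and let $j$ be the first index with $\epsilon_j=\epsilon$. Then $\epsilon=R(X^j)$, so $T(X^j)\le\Lambda\epsilon$. Lemma 2.2 gives $T(X^j-M)\le(\Lambda\epsilon+E)/d$, and hence
$$\|X^j-M\|_*\le(2\Lambda\epsilon+3E)/d .$$
If $\epsilon=0$, then $X^k=X^j$ and we are done.

Otherwise put $H=X^k-X^j$, $t=T(H)$ and $h=\|H\|_{(r)}$. Suppose that $t>2\nu/d$. Lemma 2.2 gives $t-h\ge dt/2\ge dh/2$. Let $s=h/r>0$. By concavity,
$$\sum_{i\le r}\psi(\sigma_i(H))\le\frac{\psi(s)}s\,h,\qquad\sum_{i>r}\psi(\sigma_i(H))\ge\frac{\psi(s)}s\,t.$$
Since $F_\epsilon(X^k)\le F_\epsilon(X^j)$, inequality (17) yields
$$\frac{\psi(s)}s\,(t-h)\le3\Lambda\epsilon .$$
It follows that $\psi(s)\le6\Lambda\epsilon/(dr)\le\tau/2\le\psi(\tau)$. Hence $s\le\tau$ and $\psi(s)/s\ge1/2$. The same inequality now gives $t\le12\Lambda\epsilon/d$.

In all cases, therefore, $\|H\|_*\le2t+\nu\le(24\Lambda\epsilon+5\nu)/d$. The triangle inequality finishes the proof. ∎

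The next lemma uses weak convexity at the scale of the current error. Chen and Gu [9] used this idea for a projected gradient method.

**Lemma 3.9.** *Let $\epsilon=\epsilon_k>0$. If $E\le\Lambda\epsilon$ and $T(X^k-M)\ge C_0E/4$, then*
$$F_\epsilon(X^k)-F_\epsilon(X^{k+1})\ge d^2r\epsilon/48 .$$
*Both hypotheses hold if $E\le n\epsilon$.*

*Proof.* Put $H=X^k-M$, $t=T(H)$ and $h=\|H\|_{(r)}$. Since $\epsilon\le R(X^k)$,
$$C_0n\epsilon\le T(X^k)\le\|H\|_*+T(M)\le2t+E .$$
This proves the last assertion. Under the two hypotheses it also gives $n\epsilon\le3t/C_0$. Lemmas 2.2 and 3.8 give
$$\|H\|_F^2\le6t^2/r,\qquad\|H\|_*\le2C_1\Lambda\epsilon\le r\tau .$$
In particular, $\sigma_{r+1}(H)\le\tau$ and $\|H\|_F^2/(2\tau)\le6C_1t/C_0$.

Choose $\chi$ with $\chi'=\min\{\psi',\mu\}$. Then $\chi(s)\le\mu s$, with equality on $[0,\tau]$. For $s>\tau$ we have $\chi''(s)=\psi''(s)\ge-1/\tau$. By (F3), the function $F^\chi+\|\cdot\|_F^2/(2\tau)$ is convex. Let $G'=\nabla F^\chi(X^k)$. Convexity and (17) give
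$$\langle G',H\rangle\ge\mu(t-h)-2T(M)-n\epsilon-\|H\|_F^2/(2\tau).$$
Moreover $\|G_\epsilon(X^k)-G'\|\le1-\mu$ and $h\le\rho t+\nu$. Therefore
$$\langle G_\epsilon(X^k),H\rangle\ge(2\mu-1-\rho)t-2E-n\epsilon-\frac{6C_1t}{C_0}\ge\Big(\frac{3d}4-\frac{11+6C_1}{C_0}\Big)t\ge\frac{dt}2 .$$
Since $t\ge r\epsilon$, Lemma 2.1 gives the claim. ∎

*Proof of Theorem 3.3.* For $\epsilon_k>0$, let $J_k=F_{\epsilon_k}(X^k)-F_{\epsilon_k}(M)$. By (F1), $|J_k|\le\|X^k-M\|_*$.

Logarithmic differentiation shows that $|sg'(s)|\le1$. Hence $|g(s/\epsilon')-g(s/\epsilon)|\le\log(\epsilon/\epsilon')$ for $0<\epsilon'\le\epsilon$. When $\epsilon_{k+1}>0$, another use of (F1) gives
$$J_{k+1}\le J_k-\big(F_{\epsilon_k}(X^k)-F_{\epsilon_k}(X^{k+1})\big)+\|X^{k+1}-M\|_*\log\frac{\epsilon_k}{\epsilon_{k+1}} .\tag{18}$$

Suppose that $j<k$ and $\epsilon_k>\max\{\epsilon_j/2,E/n\}$. Sum (18) from $j$ to $k-1$, and use Lemmas 3.8 and 3.9. This gives
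$$(k-j)\,d^2r\epsilon_j/96\le(4+2\log2)\,C_1\Lambda\epsilon_j .$$
So $k-j<k_1$, where $k_1=\lceil576C_1\Lambda/(d^2r)\rceil$. It follows that, for every $k$,
$$\epsilon_k\le\max\{2^{1-k/k_1}\epsilon_1,\ E/n\}.$$
As $\epsilon_1\le T(X^1)/n$, Lemma 3.8 gives the stated bound in the nuclear norm. The Frobenius bound follows because $\sqrt r\|H\|_F\le\sqrt2\,(\|H\|_*+\nu)$ for $H=X^k-M$, by Lemma 2.2.

Finally, let $\epsilon_\infty=\lim\epsilon_k$. If $\Lambda\epsilon_\infty\le E$, Lemma 3.8 gives $\limsup\|X^k-M\|_*\le2C_1E$. Otherwise $\epsilon_\infty>0$, the sequence $J_k$ is bounded, and the last terms in (18) are summable. By Lemma 3.9, only finitely many $k$ then satisfy $T(X^k-M)\ge C_0E/4$. For all other $k$,
$$\|X^k-M\|_*\le2T(X^k-M)+\nu\le C_0E.$$
This proves the claim on the upper limit. ∎

## 4. Conclusions

For each fixed $0<p<1$, the M-RIP threshold at which IRLS-M with Schatten-$p$ weights is guaranteed to recover rank-$r$ matrices is $(r/n)^{(1-p)/(3-2p)+o(1)}$. A halving rule attains it, with a global linear rate and stability under noise, and no choice of smoothing parameters improves the exponent. A second smoothing scale gives recovery under $\delta_{2r}<1/\sqrt2$ for every $0<p\le1$.

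Two questions remain. One is whether the factor $(\log\log(n/r))^3$ between Theorems 3.1 and 3.2 can be removed. The other is whether the whole sequence converges when $E>0$. In that case our theorems bound the error of every iterate but do not identify a limit.
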